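# Can Training Alone Connect Separated Knowledge?

Claude

*Autonomous unpublished manuscript*

## Abstract

A person who reads B = A + Z + 1 in one place and C = B − Z + 2 in another can later pass from A to C without choosing a value for Z. We ask whether training gives Transformers this ability on an extension of the FTCT (Fragmented at Training, Chained at Testing) task of Yin and Wang. We study full-batch training of networks whose initialization is invariant under renaming values. If values range over $p$ symbols and the causal structure has treewidth $w$, then after training on single steps, size $p^{w-2}$ is necessary to beat chance without intermediate steps, and size $p^{w+1}$ suffices. If fragments cover $M$ of the $N$ chain vertices, the worst-case size is $p^{\Theta(N-M)}$. The lower bounds hold at every depth and after any amount of training. In contrast, a small one-layer Transformer that writes out the steps succeeds after one gradient update. The barrier also holds for Gaussian-initialized attention-only Transformers in the large-width limit.

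## 1 Introduction

People who learn facts separately often merge them into a new fact, which they then use without repeating the derivation. The FTCT task of Yin and Wang (2025) lets us ask whether Transformers do the same. Training data contain child chains with $M$ vertices, and testing requires the complete chain with $N$ vertices. Their few-shot prompted models succeed by writing out every vertex, once the relative knowledge ratio $\lambda=M/N$ reaches about 0.3. The same models do poorly when intermediate vertices are omitted, which the authors tentatively attribute to a bias in the data. The fragments are therefore connected in the generated text, and it is unclear whether they could be connected without it.

We address three questions: 1) How large must a model trained on fragments be in order to skip the intermediate steps? 2) Can longer fragments, more layers or longer training replace size? 3) What mechanism limits the knowledge that training can connect?

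We extend FTCT so that a step may add or subtract the value of a side vertex. These side values cancel along the chain. Our main model class consists of *name-blind* networks, which initially have no preference among the values of a vertex. It includes Transformers with one-hot embeddings and zero or block-identity initial matrices, a common setting for theories of training dynamics. Our answers are as follows.

1. The treewidth of the causal structure determines the required size. For single-step fragments, our upper and lower bounds differ by a factor $p^3$.
2. Depth and training time do not affect the lower bounds. The worst-case size is exponential in $(1-\lambda)N$, so no fixed ratio below one suffices. A Chain-of-Thought (CoT) that names every vertex removes the exponential cost.
3. Viewed as a function of the unknown edge operations, every number computed in training has Fourier spectrum in a restricted set of equations. The equation linking the two ends of the chain never enters this set.

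## 2 Related Works

**Reasoning over stored facts.** Language models often fail to compose separately learned facts without CoT (Balesni et al., 2024). The closest theorem is by Zhu et al. (2024), who prove such a failure for a reparameterized one-layer Transformer trained from zero. Yao et al. (2025) and Ravfogel et al. (2026) relate multi-hop recall to depth and capacity. Our task has only $N-1$ unknown constants and $p$ test questions. Our bounds allow any depth and tied embeddings.

**Step-by-step reasoning.** Expressivity separations between direct answers and CoT bound the depth of the model (Feng et al., 2023; Chen et al., 2024). Ours restricts the initialization instead. Abbe and Boix-Adserà (2022) also derive limits from equivariance, using noise in the gradients. Our gradients are exact.

**Symmetric computation.** Our rules form a Tseitin system. The hardness of such systems for counting logic, and its proof by graph searching, come from Cai et al. (1992) and Atserias et al. (2009). Supports and orbit sizes of symmetric circuits come from Anderson and Dawar (2017) and Dawar and Wilsenach (2020). Dawar et al. (2026) relate polynomial orbit size to bounded treewidth. Morris et al. (2019) bound what a graph network can see in its input.

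We apply these ideas to the training run, with the training set in the role of the input. Three further ingredients are needed: a support bound with the exact exponent, an argument for documents that contain far more vertices than the treewidth, and an expansion that handles random initialization.

## 3 Fragmented at Training, Skipped at Testing

### 3.1 Causal Structure

Fix a prime $p\ge5$ and integers $2\le M<N$. The vertex set $\mathcal V$ consists of a chain $v_1,\dots,v_N$ and parentless vertices called *operands*. Each vertex has a value $q(v)\in\mathbb F_p$. Step $i\in\{1,\dots,N-1\}$ has one of the rules
$$q(v_{i+1})=q(v_i)+a_i\qquad\text{or}\qquad q(v_{i+1})=q(v_i)\pm q(z)+a_i .$$
Each operand $z$ is added in exactly one step and subtracted in exactly one later step. We write the rules as $Bq=a$. The constants $a\in\mathbb F_p^{N-1}$ are the knowledge to be learned. Since the operands cancel,
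$$q(v_N)=q(v_1)+a_1+\dots+a_{N-1}.\tag{1}$$

The *moral graph* $H$ joins two vertices if they occur in a common rule, and also joins $v_1$ to $v_N$. Let $w$ be its treewidth. A chain without operands has $w=2$.

### 3.2 Data Generation

**Tokens.** Each vertex has its own $p$ value tokens. A step with an operand also has $p^2$ value tokens for its unevaluated expression, one for each pair $(q(v_i),q(z))$. Vertices and expressions are called *slots*. All other tokens, including slot names, punctuation and noise, are *plain*.

**Fragmented at training.** A child chain $F$ is an interval of at most $M-1$ steps. Its rules involve a set $\mathcal V(F)$ of at most $2M-1$ vertices. A document samples a uniform solution of these rules and lists the slots in causal order, each as a name followed by a value token. Plain tokens may be inserted, and independent samples for the same $F$ may be concatenated as few-shot examples. The choices of $F$ and of the layout are independent of $a$ and of the values.

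An *example* $x$ is a document prefix together with its next token. Let $\mu_a(F,x)$ be its weight in the population next-token loss. We assume that documents have bounded length. A *shift* $t\in\mathbb F_p^{\mathcal V}$ acts on value tokens by adding $t_v$ to the value of each vertex $v$. By construction,
$$\mu_a(F,x)\text{ depends on }a\text{ only through }(a_i)_{i\in F},\qquad \mu_{a+Bt}(F,t\cdot x)=\mu_a(F,x).\tag{2}$$

**Skipped at testing.** The prompt consists of the value of $v_1$ and any fixed plain text, which may give the whole vertex order. It contains no complete worked example, since one would reveal the sum in (1).

For $r\ge2$, let $\mathrm{Acc}_r$ be the probability that sampling stops, the transcript names values of at most $r$ vertices, and its last value token is the correct value of $v_N$. Thus $r=2$ means a direct answer. Plain tokens are not counted.

For positive results, we use documents with a single sequence, give every $M$-vertex child chain positive probability, and supply the slot names at testing.

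### 3.3 Models and Training

A *network* has one acyclic circuit for each input length, with shared weights. A gate is a token indicator at a position, a weight, a sum, or a fixed real function of an ordered list of gates. Output gates give next-token probabilities.

The group $\Gamma=\prod_{v\in\mathcal V}\mathrm{Sym}(\mathbb F_p)$ renames the values of each vertex. A network is **name-blind** if:

- $\Gamma$ acts on its circuits by automorphisms that preserve gate functions and argument order;
- the action renames the input and output gates, and acts on the weights in the same way at every length;
- the initial weights are constant on orbits.

Its **size** is the cardinality of the largest orbit of a gate or wire.

A Transformer with softmax attention, normalization and MLPs is name-blind whenever renaming permutes its coordinates and preserves its initial weights. Each orbit is then indexed by coordinates of one layer or entries of one matrix. Hence **size is at most the number of weights**. The Transformer constructed by Yin and Wang has this form once its table of operations is set to zero.

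Training uses backpropagation on the population loss. Each weight is updated by any function of its initial value and its past gradients, with the same function throughout an orbit. This covers gradient descent, momentum, AdamW and frozen layers.

## 4 Main Findings

### 4.1 Treewidth Determines the Cost of Skipping Steps

**Theorem 4.1.** *Consider any causal structure.*

*(i) Every name-blind network of size less than $p^{\,w+1-\max(2M-1,\,r)}$ has $\mathrm{Acc}_r\le1/p$. This holds for all constants $a$, all starting values and any number of training steps.*

*(ii) For every $\epsilon>0$, some name-blind network of size at most $p^{w+1}$ has $\mathrm{Acc}_2\ge1-\epsilon$ after one gradient step. It has $O(Np^{w+1})$ wires beyond its input layer.*

For $M=r=2$, the required size lies between $p^{w-2}$ and $p^{w+1}$. The upper bound is the table size of junction-tree inference (Lauritzen and Spiegelhalter, 1988). Unlimited training therefore saves at most a factor $p^3$ over that algorithm.

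### 4.2 Long Fragments Do Not Remove the Cost

Theorem 4.1(i) is vacuous when fragments are larger than the treewidth. The next result covers that range.

**Theorem 4.2.** *There are absolute constants $c_1,c_2>0$ such that the following hold whenever $N-M\ge c_2$.*

*(i) On some causal structure of depth $N$, every name-blind network of size at most $p^{c_1(N-M)}$ has $\mathrm{Acc}_r\le1/p$ for all $r\le c_1(N-M)$, after any number of training steps.*

*(ii) On every causal structure and for every $\epsilon>0$, size $p^{N-M+3}$ suffices for $\mathrm{Acc}_2\ge1-\epsilon$ after one gradient step.*

Even at $\lambda=0.99$, a name-blind model may need exponentially many weights, or a CoT that names linearly many vertices.

### 4.3 A Small Transformer Succeeds by Writing the Steps

The *averaging Transformer* has one uniform attention head. It gives token $\tau$ the logit $\langle u_\tau,h\rangle$, where $h$ is the mean embedding of the context, and takes the softmax over the requested slot. Value embeddings $e_\tau$ start orthonormal. Plain embeddings are frozen at zero.

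**Proposition 4.3.** *Let $\epsilon>0$.*

*(i) On any causal structure, freeze the embeddings and start from $u_\tau=0$. One sufficiently large gradient step gives $\mathrm{Acc}_{|\mathcal V|}\ge1-\epsilon$.*

*(ii) On a chain without operands, take $M=2$ and train tied embeddings $u_\tau=e_\tau$. After at least $(N-1)/2$ gradient steps of any positive sizes, a sufficiently low sampling temperature gives $\mathrm{Acc}_2\ge1-\epsilon$.*

This model is name-blind and has $O(N^2p^4)$ weights. Part (i) and Theorem 4.2 give an exponential separation between direct answers and CoT with no restriction on depth. Part (ii) is a control: ordinary training in our class does connect plain chains, even at $\lambda=2/N$. Noroozizadeh et al. (2025) observe a related emergence of global geometry from local facts.

## 5 Training Combines Knowledge Only Locally

### 5.1 A Small Orbit Involves Few Vertices

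For a gate or wire $g$, let $\operatorname{supp}g$ be the set of vertices whose unit shift moves $g$. Every shift that vanishes on $\operatorname{supp}g$ fixes $g$.

**Lemma 5.1.** *The $\Gamma$-orbit of $g$ has at least $p^{|\operatorname{supp}g|}$ elements.*

### 5.2 Local Functions Cannot Express the Answer

Define a multigraph $X$ with nodes $0,\dots,N-1$ and edge set $\mathcal V$. The edge $v_i$ joins $i-1$ to $i$ modulo $N$. An operand joins the two steps that use it. Node $0$ represents the test question, and $H$ is the line graph of $X$.

Fix $k\ge0$ and $r\ge2$. A *view* is a pair $u=(F,K)$ with $K\subseteq\mathcal V$, of one of two kinds:

- $F$ is a child chain and $|K|\le k$;
- $F=\varnothing$ and $|K|\le k+r$.

Put $\mathcal V(u)=\mathcal V(F)\cup K$. Write $(F,K)\le(F',K')$ if $K\subseteq K'$ and $F\in\{\varnothing,F'\}$. Views with different child chains are never compared. This reflects the fact that documents interact only through the weights, and it is what allows long fragments.

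A **$(k,r)$-haven** assigns to every view $u$ a component $\beta(u)$ of $X-\mathcal V(u)$ with at least two nodes, such that $u\le u'$ implies $\beta(u')\subseteq\beta(u)$.

The *spectrum* of $f(a)=\sum_c\hat f(c)e^{2\pi\mathrm i\,c\cdot a/p}$ is the set of $c\in\mathbb F_p^{N-1}$ with $\hat f(c)\ne0$. Setting $c_0=0$ makes $c$ a function on the nodes of $X$. We call $f$ *$u$-invariant* if $f(a+Bt)=f(a)$ whenever $t$ vanishes on $\mathcal V(u)$. We call it **$u$-local** if, in addition, every $c$ in its spectrum vanishes on $\beta(u)$.

**Lemma 5.2.** *Given a haven, the following hold.*

*(a) Any function of $u$-local functions is $u$-local.*

*(b) If $u\le u'$, every $u$-local function is $u'$-local.*

*(c) If $f=\sum_jf_j$ is $u$-invariant and each $f_j$ is $u_j$-local for some $u_j\ge u$, then $f$ is $u$-local.*

*(d) Every function of $(a_i)_{i\in F}$ is $(F,K)$-local.*

*(e) Every $(\varnothing,\{v_1,v_N\})$-local function is constant.*

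**Lemma 5.3.** *(i) A $(k,r)$-haven exists if $k+\max(2M-1,r)\le w$. (ii) If $N-M\ge c_2$, some causal structure of depth $N$ has a $(k,k)$-haven with $k\ge c_1(N-M)$.*

Forward passes, backward passes and updates all preserve locality. This gives the general lower bound.

**Theorem 5.4.** *If a $(k,r)$-haven exists, every name-blind network of size less than $p^{k+1}$ has $\mathrm{Acc}_r\le1/p$ after any number of training steps.*

Theorems 4.1(i) and 4.2(i) follow by inserting the havens of Lemma 5.3.

## 6 The Barrier Persists under Gaussian Initialization at Large Width

A random initialization is not name-blind. We show that, in two regimes, its randomness can help only at high order.

A *Gaussian attention-only Transformer* of width $d$ consists of residual multi-head softmax attention layers with $d\times d$ matrices, optional normalizations $h\mapsto h/\sqrt{\varepsilon+\|h\|^2}$ with $\varepsilon>0$, and logits $\langle u_\tau,h\rangle$. Value embeddings are independent $\mathcal N(0,I/d)$ vectors. Their unembeddings are tied, zero, or independent with the same law. All other initial vectors and matrices are deterministic, with Euclidean and operator norms bounded uniformly in $d$. Any of its matrices and embedding tables may be trained.

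**Theorem 6.1.** *Suppose that a $(k,r)$-haven exists. Fix the depth, the number of heads, the number and sizes of gradient descent steps, the sampling temperature and the maximum generation length.*

*(i) A Gaussian attention-only Transformer satisfies, as $d\to\infty$,*
$$\mathbb E\,\mathrm{Acc}_r\le 1/p+O\big(d^{-\lfloor k/4\rfloor/2}\big).$$

*(ii) Fix a smooth name-blind network, with MLPs allowed, of size less than $p^{k_0+1}$, where $k_0\ge1$. Add independent $\mathcal N(0,\sigma^2)$ noise to its initial weights. Then, as $\sigma\to0$,*
$$\mathbb E\,\mathrm{Acc}_r\le1/p+O\big(\sigma^{\lfloor k/k_0\rfloor}\big).$$

On the structures of Theorem 4.2, the advantage in (i) decays as $d^{-\Omega(N-M)}$. Embeddings can move by order one here, so this is not a kernel approximation. Proposition 4.3 also holds with Gaussian embeddings at large $d$, because their Gram matrix tends to the identity. The separation between direct answers and CoT therefore holds within this class too.

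## 7 Conclusion

For name-blind networks, the cost of skipping reasoning steps is governed by treewidth. Its worst case is exponential in the number of vertices that a fragment misses. Depth and training time cannot reduce this cost, whereas naming the intermediate values can.

Our results have three limits. They do not cover minibatch noise, or MLPs initialized randomly at ordinary scale. The constants in Theorem 6.1 depend on the causal structure and the training time. Finally, our value tokens are specific to each vertex, whereas the experiments of Yin and Wang share numerals, so we do not claim to explain their threshold of 0.3.

Some restriction on the model is unavoidable, since a network that is told which residue each token denotes can read off the $a_i$ and add them. Whether ordinary stochastic training discovers such a shared arithmetic remains open.

## A Proofs of the Lemmas

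### A.1 Proof of Lemma 5.1

Let $A=\mathrm{Alt}(\mathbb F_p)$. This group is nonabelian and simple, $|A|\ge p^2$, and its proper subgroups have index at least $p$. It contains the shifts because $p$ is odd.

Let $U=\operatorname{supp}g$, and let $G$ be the stabilizer of $g$ in $A^U$. Then $G$ contains none of the factors $A_v$. It suffices to show that $[A^U:G]\ge p^{|U|}$.

Let $G_v$ be the projection of $G$ to coordinate $v$. Put $U_1=\{v:G_v=A\}$ and $U_2=U\setminus U_1$. Scott's lemma (Scott, 1980) concerns a subgroup of a power of a nonabelian simple group that projects onto every factor. It states that such a subgroup is a product of full diagonal subgroups, one for each block of a partition of the coordinates. Apply it to the projection $\bar G$ of $G$ to $A^{U_1}$.

Suppose that $\{v\}$ is a block. The subgroup $G'\le G$ of elements trivial on $U_1\setminus\{v\}$ then projects onto $A_v$. Hence $G'\cap A_v$ is normal in $A_v$. It is proper, so it is trivial. Thus $G'$ embeds in $\prod_{v'\in U_2}G_{v'}$. Every composition factor of a subgroup of this product has order less than $|A|$. This contradicts the surjection $G'\to A$.

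All blocks therefore have at least two elements. Since $G\le\bar G\times\prod_{v\in U_2}G_v$,
$$[A^U:G]\ge|A|^{|U_1|/2}\,p^{|U_2|}\ge p^{|U|}.\qquad\square$$

### A.2 Proof of Lemma 5.2

If the edge $v$ of $X$ has ends $i$ and $j$, then $(B^\top c)_v=\pm(c_i-c_j)$. Translation by $Bt$ multiplies $\hat f(c)$ by $e^{2\pi\mathrm i\,(B^\top c)\cdot t/p}$. So $f$ is $u$-invariant exactly when every $c$ in its spectrum is constant on each component of $X-\mathcal V(u)$.

Consequently, $f$ is $u$-local exactly when its spectrum lies in the subspace $\mathcal C(u)$ of such vectors that vanish on $\beta(u)$. Equivalently, $f$ is invariant under translation by $\mathcal C(u)^\perp$. This proves (a).

Let $u\le u'$, and let $c$ be constant on the components of $X-\mathcal V(u)$. It is also constant on those of $X-\mathcal V(u')$, and it takes the same value on $\beta(u)$ as on $\beta(u')$. Hence $c\in\mathcal C(u)$ if and only if $c\in\mathcal C(u')$. This proves (b). It also proves (c), since every frequency of $f$ is a frequency of some $f_j$. Convergent infinite sums are allowed, because the domain is finite.

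For (d), the spectrum consists of vectors supported on $F$. Each node of $F$ is isolated in $X-\mathcal V(u)$, and so lies outside $\beta(u)$.

For (e), the components of $X-\{v_1,v_N\}$ are $\{0\}$ and $\{1,\dots,N-1\}$. The haven must choose the second, which forces $c=0$. $\square$

### A.3 Proof of Lemma 5.3

**(i)** We use the theorem of Seymour and Thomas (1993). In a graph $H$ of treewidth $w$, one can choose a component $\beta_H(U)$ of $H-U$ for every vertex set $U$ with $|U|\le w$, such that $U\subseteq U'$ implies $\beta_H(U')\subseteq\beta_H(U)$.

Every view has $|\mathcal V(u)|\le w$. The set $\beta_H(\mathcal V(u))$ is a nonempty connected set of edges of $X-\mathcal V(u)$. Let $\beta(u)$ be the component containing it. This component has at least two nodes because $X$ has no loops, and the nesting property is inherited.

**(ii)** Let $D=500$ and $n=2\lfloor(N-M)/(2D)\rfloor$. For large $n$, there is a $D$-regular graph $Y$ on $n$ nodes whose nontrivial eigenvalues have absolute value at most $2\sqrt{D-1}+1<D/10$ (Friedman, 2008). By the expander mixing lemma, any two disjoint sets of at least $n/10$ nodes are joined by an edge.

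It follows that an induced subgraph with at least $3n/10$ nodes has exactly one *giant* component, meaning one with at least $n/10$ nodes. Two giants would be joined by an edge. If there were none, some union of components would have size in $[n/10,2n/10)$, and it would be joined to the remaining nodes.

Give each node of $Y$ a *block* of $D$ consecutive steps, one for each incident edge. Give each edge of $Y$ an operand, added at the earlier of its two steps and subtracted at the later. Put $n/2$ blocks at the start of the chain and $n/2$ at the end. The steps between them have no operands.

For a view $u=(F,K)$, mark a block if one of its steps belongs to $F$ or involves a vertex of $K$. A child chain omits a prefix and a suffix with at least $N-M$ steps in total. It therefore misses all the initial blocks or all the final blocks, and marks at most $n/2$. Each vertex of $K$ marks at most two. With $k=r=\lfloor n/10\rfloor$, every view leaves at least $3n/10$ blocks unmarked.

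Unmarked blocks are connected in $X-\mathcal V(u)$, and operands joining two unmarked blocks are not deleted. So the giant of the unmarked subgraph of $Y$ lies in one component of $X-\mathcal V(u)$. Call this component $\beta(u)$.

If $u\le u'$, every block marked by $u$ is marked by $u'$. The giant for $u'$ then lies in the giant for $u$, and so $\beta(u')\subseteq\beta(u)$. Finally, $k\ge(N-M)/(20D)$ when $N-M$ is large. $\square$

## B Proof of Theorem 5.4

By Lemma 5.1, all gates and wires have supports of size at most $k$. The support of a wire contains the supports of both ends. The support of a function gate contains those of its arguments, because an automorphism that fixes the gate fixes its ordered arguments.

**Equivariance.** By (2) and induction on time, the run on constants $a+Bt$ is the run on $a$ with all tokens and gates moved by $t$. We regard each computed number as a function of $a$. A number attached to an example of $F$ and a gate $g$ is then $(F,\operatorname{supp}g)$-invariant. A weight $g$ and its population gradient are $(\varnothing,\operatorname{supp}g)$-invariant.

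We prove by induction on time that every weight $g$ and its past gradients are $(\varnothing,\operatorname{supp}g)$-local. Initial weights do not depend on $a$, which starts the induction. Letters below refer to Lemma 5.2.

**Forward pass.** Fix an example $x$ of $F$. We show, in topological order, that the value of $g$ is $(F,\operatorname{supp}g)$-local. Token indicators are constant, and weights are local by (b). Function gates are local by (b) and (a). At a sum gate, the summand on wire $e$ is $(F,\operatorname{supp}e)$-local by (b), so (c) applies.

**Backward pass.** The backpropagated derivative satisfies
$$b_g(x)=s_g(x)+\sum_{e:\,g\to g'}b_{g'}(x)\,\partial_eg'.$$
Here $s_g$ is zero unless $g$ outputs the probability of the target token, in which case it is a function of the value of $g$. The factor $\partial_eg'$ equals $1$ at a sum gate, and is otherwise a function of the arguments of $g'$. In reverse topological order, the term for $e$ is $(F,\operatorname{supp}e)$-local. By (c), $b_g(x)$ is $(F,\operatorname{supp}g)$-local.

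**Update.** The gradient of weight $g$ is $\sum_{F,x}\mu_a(F,x)\,b_g(x)$. Each term is $(F,\operatorname{supp}g)$-local by (2), (d) and (a). By (c), the gradient is $(\varnothing,\operatorname{supp}g)$-local. By (a), so is the updated weight. This completes the induction.

**Testing.** Fix a finite transcript that names values of the vertex set $R$, where $v_1,v_N\in R$ and $|R|\le r$. The forward argument shows that, on any prefix, gate $g$ is $(\varnothing,R\cup\operatorname{supp}g)$-local. The output gate of each token in the transcript has support inside $R$. So the probability of the transcript is $(\varnothing,R)$-local.

Let $\Psi_a(y,y')$ be the total probability of such transcripts with starting value $y$ and answer $y'$. Equivariance gives
$$\Psi_{a+Bt}(y+t_{v_1},\,y'+t_{v_N})=\Psi_a(y,y').\tag{3}$$
Thus $\Psi_a(y,y')$ is $(\varnothing,\{v_1,v_N\})$-invariant. By (c) it is local, and by (e) it does not depend on $a$. Taking $t$ supported on $v_N$ in (3) now shows that it does not depend on $y'$. These $p$ probabilities sum to at most one, so each is at most $1/p$. $\square$

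## C Constructions

### C.1 Proof of Theorem 4.1(ii)

The *input slot* of step $i$ is its expression if it has an operand, and $v_i$ otherwise. Introduce a weight $\theta_i(\tau,y)$, initially zero, for every token $\tau$ of this slot and every value $y$ of $v_{i+1}$.

Summing over positions gives the indicator $I_\tau$ that $\tau$ occurs in the context. When $v_{i+1}$ is requested, take a softmax over its values with logits $\sum_\tau I_\tau\theta_i(\tau,y)$. When $v_N$ is requested, add
$$S(y)=\sum_{q\in\mathbb F_p^{\mathcal V}:\ q(v_N)=y}I_{(v_1,q(v_1))}\prod_{i=1}^{N-1}\operatorname{relu}\theta_i(q),$$
where $\theta_i(q)$ is the entry selected by $q$. All other predictions are uniform.

Compute $S$ by the sum-product algorithm on a tree decomposition of $H$ with width $w$ and at most $|\mathcal V|$ bags, rooted at a bag containing $v_N$. Each factor involves a clique, so it can be assigned to a bag. Use one product gate for each assignment to a bag. Use one sum gate for each assignment to its intersection with its parent, or to $v_N$ at the root. Renaming permutes these assignments. The network is therefore name-blind, has size at most $p^{w+1}$, and has $O(Np^{w+1})$ wires beyond its input layer.

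No training document contains values of both $v_1$ and $v_N$, so $S$ contributes nothing to the training logits or gradients. Input slots are uniformly distributed. One step of size $\eta$ therefore gives
$$\theta_i(\tau,y)=\eta\,\pi_i\big(\mathbf 1[\text{rule }i\text{ sends }\tau\text{ to }y]-1/p\big),\qquad\pi_i>0.$$
So $\operatorname{relu}\theta_i$ is a positive multiple of the indicator of rule $i$. On a direct question, only $S$ contributes. By (1), $S(y)$ is a positive multiple of $\eta^{N-1}$ at the correct answer and zero elsewhere. Take $\eta$ large. $\square$

### C.2 Proof of Theorem 4.2(ii)

Let $O'$ be the set of operands of steps $M,\dots,N-1$, so that $|O'|\le N-M$. Let $O\subseteq O'$ consist of those added before step $M$. The first child chain satisfies
$$q(v_M)=q(v_1)+\sum_{z\in O}q(z)+\sum_{i<M}a_i.$$
In C.1, replace the first $M-1$ tables by one table for this rule. Its input is an assignment to $\{v_1\}\cup O$, detected by a product of token indicators. Only the first child chain trains this table, and its input is uniform there. The same gradient formula therefore holds.

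Now let $S$ sum over assignments to $\{v_1,v_M,\dots,v_N\}\cup O'$. The bags $\{v_1,v_i,v_{i+1}\}\cup O'$, for $M\le i<N$, form a path decomposition of the remaining factors. Each has at most $N-M+3$ vertices. $\square$

### C.3 Proof of Proposition 4.3

**(i)** Let $P_F(\tau',\tau)$ be the probability that a uniform solution of $F$ displays both tokens. After one step of size $\eta$,
$$\langle u_\tau,e_{\tau'}\rangle=\eta\sum_F\pi_FP_F(\tau',\tau)+\text{a term constant over the slot of }\tau .$$
The coefficient $\pi_F\ge0$ depends only on $F$ and the two slots. It is positive when documents of $F$ list the slot of $\tau'$ before that of $\tau$.

The pair of slot values is uniform on an affine subspace. Hence $P_F$ takes only the value zero and one positive value. It takes the positive value whenever the two tokens belong to a common solution of $Bq=a$.

Request the slots in causal order, and suppose that the context agrees with a solution. For a new operand, every token preserves this property. For any other slot, exactly one token does, and it maximizes every term above for every $\tau'$ in the context. Each other token contradicts a single context token, which is a parent value for an expression, or the input token for a chain vertex. That term is zero for any $F$ containing the step. The correct token therefore wins by a positive multiple of $\eta$. Take $\eta$ large and apply a union bound over the slots.

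**(ii)** After a shift, we may assume $a=0$. Let $\delta_j$ denote a standard basis vector. We claim that throughout training,
$$e_{(v_i,y)}=x_i\otimes(\delta_y-\mathbf 1/p)+\delta_i\otimes\mathbf 1/p$$
for vectors $x_i\in\mathbb R^N$, initially $x_i=\delta_i$.

In this form, the logits between $v_i$ and $v_j$, for $i\ne j$, are positive multiples of $\langle x_i,x_j\rangle(\mathbf 1[y=y']-1/p)$. If $\rho>0$ is the predicted probability of each wrong value, the matrix of targets minus predictions is $p\rho\,(I-\mathbf 1\mathbf 1^\top/p)$. A gradient step therefore preserves the form and gives
$$x_i\leftarrow x_i+\phi_{i-1}x_{i-1}+\phi_ix_{i+1},\qquad\phi_1,\dots,\phi_{N-1}>0,$$
with missing neighbors omitted.

After $T$ steps, $x_i$ is positive at coordinates within distance $T$ of $i$, and zero elsewhere. So $\langle x_1,x_N\rangle>0$ once $2T\ge N-1$. The correct direct answer then has the strictly largest logit. $\square$

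## D Proof of Theorem 6.1

We first prove (i). Put $J=\lfloor k/4\rfloor$, and assume $J\ge1$, since otherwise there is nothing to prove.

**Removing the width.** We unroll training, as in Yang and Hu (2021). Form a matrix $\Phi$ with one column for every formal product of a word and an initial vector. The words are products of at most $\ell$ initial matrices or their transposes. Here $\ell$ bounds the number of matrix multiplications in training and testing, and does not depend on $d$. Let $Q=\Phi^\top\Phi$.

Every vector in a forward or backward pass has the form $\Phi\alpha$, and every weight matrix has the form $W^{(0)}+\Phi\Delta\Phi^\top$. This follows by induction, because matrix gradients are sums of outer products of such vectors, and
$$\langle\Phi\alpha,\Phi\alpha'\rangle=\alpha^\top Q\alpha',\qquad (W^{(0)}+\Phi\Delta\Phi^\top)\Phi\alpha=\Phi\big(\Pi_W\alpha+\Delta(Q\alpha)\big).$$
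The map $\Pi_W$ prepends $W^{(0)}$ to each word.

These formulas express $\Psi_a(y,y')$ as a function of $Q$ that does not depend on $d$. It is smooth on a neighborhood of the positive semidefinite cone, because no denominator vanishes on that cone.

Perform one matrix-vector product at a time. Every scalar and every summand is then indexed by at most two tokens besides the current example or transcript. These tokens index columns of $\Phi$ or entries of the vocabulary, and they involve at most four vertices. The computation is equivariant when shifts also permute the entries of $Q$.

The law of $Q$ is shift-invariant, and so is its bounded mean $\bar Q$. Each entry of $Q-\bar Q$ is a centered Gaussian polynomial of degree at most two with variance $O(1/d)$. Gaussian hypercontractivity gives $\mathbb E\|Q-\bar Q\|^J=O(d^{-J/2})$.

**Derivatives are local.** Let $\gamma$ be a list of fewer than $J$ entries of $Q$. Let $K_\gamma$ be the set of vertices they involve, so that $|K_\gamma|\le4(J-1)$. Let $f$ be a scalar of the computation, with view $(F,K)$ given by its indices. Then $(F,K\cup K_\gamma)$ is a view, because $4J\le k$.

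We claim that $\partial_\gamma f(\bar Q)$ is local for this view. It is invariant, because the relevant shifts fix $\bar Q$, $\gamma$ and the indices of $f$. Now follow the order of the computation.

- Entries of $Q$ and their derivatives do not depend on $a$.
- The weights $\mu_a(F,x)$ are local by Lemma 5.2(d), and do not depend on $Q$.
- At a function gate, the chain rule expresses $\partial_\gamma f$ through the arguments and their derivatives along sublists of $\gamma$. Lemma 5.2(a) and (b) apply.
- At a sum, differentiate term by term and apply Lemma 5.2(b) and (c).

**Taylor expansion.** Put $m_\gamma=\mathbb E\prod_{e\in\gamma}(Q-\bar Q)_e$. Then
$$\mathbb E\,\Psi_a(y,y')=\sum_{|\gamma|<J}\frac{m_\gamma}{|\gamma|!}\,\partial_\gamma\Psi_a(y,y')\Big|_{\bar Q}+O(d^{-J/2}).$$
Indeed, the Taylor remainder is $O(\|Q-\bar Q\|^J)$ uniformly in $d$. For $\|Q-\bar Q\|\le1$, this follows from compactness and the convexity of the cone. For larger deviations, it follows from $0\le\Psi\le1$ and the boundedness of the Taylor coefficients.

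The moments $m_\gamma$ are shift-invariant, so the displayed sum satisfies (3). Its terms are $(\varnothing,\{v_1,v_N\}\cup K_\gamma)$-local. By Lemma 5.2(c) and (e), the sum does not depend on $a$. By (3), it does not depend on $y'$ either. Since $\sum_{y'}\mathbb E\,\Psi_a(y,y')\le1$, part (i) follows.

For (ii), use the computation in Appendix B, with the vector of initial weights in place of $Q$ and with $J=\lfloor k/k_0\rfloor$. By Lemma 5.1, each gate, wire and differentiation involves at most $k_0$ vertices. The perturbation has a shift-invariant law and $J$-th absolute moment $O(\sigma^J)$. The derivative and Taylor arguments then apply unchanged. $\square$
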